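# A sharp decidability threshold for the stability of a dynamical system for absolute value equations associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Yu, Han and Ma solve absolute value equations associated with second-order cone (SOCAVEs) by the dynamical system $\dot x=\gamma A^\top(b+|x|-Ax)$, and study its stability for $\|A^{-1}\|\le1$. We prove that the constant $1$ is exactly the threshold at which stability stops being decidable. Up to the threshold, global asymptotic stability is equivalent to uniqueness of the solution. Beyond it, no algorithm distinguishes a globally asymptotically stable solution from an unstable one. This holds for a single cone of fixed dimension and rational data, even if $A$ is arbitrarily close to the identity and the equation is uniquely solvable for every right-hand side.

## 1 Introduction

Write vectors of $\mathbb R^n$ as $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, and let
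$$\mathcal K=\{x:\|x_2\|\le x_1\}$$
be the *second-order cone* (SOC). The Jordan product $x\circ y=(\langle x,y\rangle,\,y_1x_2+x_1y_2)$ gives the absolute value $|x|=\sqrt{x\circ x}$. This paper concerns the SOCAVEs
$$Ax-|x|-b=0\tag{1.1}$$
and the inverse-free dynamical system
$$\frac{dx}{dt}=\gamma A^\top(b+|x|-Ax),\qquad\gamma>0.\tag{1.2}$$
For nonsingular $A$, the equilibrium points of (1.2) are the solutions of (1.1).

Equations of type (1.1) go back to Hu, Huang and Zhang [7] and are closely related to linear complementarity problems over $\mathcal K$. On the theoretical side, Yang and Yuan [15] characterized the global unique solvability of those problems, and Miao and Chen [11] gave conditions for the unique solvability of (1.1). On the numerical side, Chen, Yu, Han and Ma [4] proposed (1.2), following the componentwise model of [3]. They proved global asymptotic stability for $\|A^{-1}\|<1$ and also examined $\|A^{-1}\|=1$. This leaves a basic question: *for which uniquely solvable SOCAVEs does (1.2) find the solution?*

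Stability is known to be undecidable for several broad classes of systems. In discrete time, see Blondel, Bournez, Koiran and Tsitsiklis [2] and Löfberg [9]. The closest results in continuous time concern polynomial vector fields. Korda [8] proved that their Lyapunov stability is undecidable, and Shevchenko, Liu and Liu [13] did the same for global asymptotic stability of homogeneous fields. Baeumer and Kresin [1] simulate Turing machines by ReLU flows.

In those constructions one may choose the nonlinearity, or connect many nonlinear units. System (1.2) has one prescribed nonlinearity, and a single matrix determines both its linear and its nonlinear part.

Our goal is to show that the question nevertheless has no algorithmic answer, however slightly the condition $\|A^{-1}\|\le1$ is relaxed (Theorems 3.2 and 3.3). The proof has three main ingredients:

- Near a boundary point of $\mathcal K$, resonances allow (1.2) to reproduce a prescribed polynomial amplitude equation to any finite order.
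- For the matrices that we use, a suitable local Lyapunov function implies global stability.
- The construction can be made exact over the rationals.

Prescribing Taylor expansions on center manifolds is an idea used for parabolic equations by Poláčik [12] and for delay equations by Faria and Magalhães [5]. Undecidability for polynomial fields is due to [8, 13]. We construct our own polynomial field because we need uniform estimates that survive higher-order perturbations.

Section 2 collects background material. Section 3 establishes the threshold, Section 4 draws consequences for stability criteria, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. For a scalar, $|\cdot|$ is the modulus. For a multi-index $a$, $|a|$ is the sum of its entries, and $[j]$ is the $j$th unit multi-index. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and use the real inner product. The letters $c,C$ denote positive constants that may change from line to line.

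## 2 Preliminaries

Let $x_\pm$ be the projections of $\pm x$ onto $\mathcal K$, and let $J=\operatorname{diag}(1,-I)$. The spectral decomposition [6] gives
$$x=x_+-x_-,\qquad |x|=x_++x_-,\qquad\langle x_+,x_-\rangle=0 .$$
It also shows that $x_+$ and $Jx_-$ are multiples of one nonzero vector of $\mathcal K$. The map $x\mapsto|x|$ is nonexpansive, and
$$|x|=\Big(\|x_2\|,\frac{x_1x_2}{\|x_2\|}\Big)\qquad\text{if }|x_1|\le\|x_2\|\ne0 .\tag{2.1}$$

An equilibrium point is *globally asymptotically stable* (GAS) if it is stable in the sense of Lyapunov and every trajectory converges to it. It is *unstable* if it is not stable in the sense of Lyapunov. For (1.2), neither property depends on $\gamma$.

**Lemma 2.1** ([4, Theorems 3.3 and 3.4]). *Trajectories of (1.2) are unique and exist for all $t\ge0$. If $\|A^{-1}\|\le1$ and $x^*$ solves (1.1), then along every trajectory*
$$\frac d{dt}\|x-x^*\|^2\le-\gamma\|Ax-|x|-b\|^2 .$$

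**Lemma 2.2** (Davis, Putnam, Robinson and Matiyasevich [10]). *There are an undecidable, recursively enumerable set $\mathcal H$ of positive integers and an integer polynomial $P$ such that $N\in\mathcal H$ if and only if $P(N,v)=0$ for some $v\in\mathbb N_0^d$.*

**Lemma 2.3** (Tarski [14]). *The truth of first-order sentences over the ordered field $\mathbb R$ with rational coefficients is decidable.*

We fix $\mathcal H$, $P$ and $d$ throughout.

We also need truncated polynomials. Given $m$ and $k$, let $z\in\mathbb C^m$ and $u_j=|z_j|^2$. Let $\mathcal P$ be the algebra of real polynomials in $\operatorname{Re}z,\operatorname{Im}z$ modulo terms of degree at least $2k+2$. Put $M=\dim\mathcal P$. In the complexification $\mathcal P_{\mathbb C}$, the monomial $z^a\bar z^{a'}$ has *weight* $a-a'\in\mathbb Z^m$.

For complex polynomials $\varphi_1(u),\dots,\varphi_m(u)$ of degree at most $k$, put
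$$\Phi(z)=(\varphi_1(u)z_1,\dots,\varphi_m(u)z_m),\tag{2.2}$$
and let $\mathcal D$ denote differentiation along $\Phi$. This operator acts on $\mathcal P$ and preserves weights. If $\varphi(0)=i\omega$ with $\omega\in\mathbb R^m$, it multiplies a monomial of weight $a$ by $i\langle a,\omega\rangle$, up to terms of higher degree.

## 3 The stability problem and its threshold

We begin with the range considered in [4].

**Theorem 3.1.** *Let $\|A^{-1}\|\le1$ and let $x^*$ solve (1.1). Then $x^*$ is stable. It is asymptotically stable if and only if it is GAS, and if and only if it is the only solution. For rational data this is decidable.*

*Proof.* Lemma 2.1 gives stability. If the solution is unique, it also gives a strict, radially unbounded Lyapunov function, so $x^*$ is GAS.

The solution set is the fixed point set of the nonexpansive map $x\mapsto A^{-1}(b+|x|)$, and hence is convex. Thus a solution that is not unique is not isolated, and cannot be asymptotically stable. Uniqueness is decidable by Lemma 2.3. ∎

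**Remark 3.1.** The asymptotic stability asserted in the first part of [4, Theorem 3.5] therefore needs uniqueness as a hypothesis. Compare [4, Example 4.2].

### 3.1 A polynomial amplitude equation

Let $m=6d+5$ and write $u=(u_1,u^+,u^-)$ with $u^\pm\in\mathbb R_+^{3d+2}$. Where $u_1>0$, put
$$s=\sum_ju_j,\qquad\rho=\frac{u_1}s,\qquad(v,w_0,\dots,w_d)=\frac{u^+-u^-}{u_1}\in\mathbb R^d\times\mathbb C^{d+1}.$$
Then $\|(v,w)\|\le1/\rho$. Let $\mathcal R$ be the vector field that keeps $u_1$, $u^++u^-$ and $v$ fixed and satisfies
$$\mathcal Rw_0=iw_0,\qquad\mathcal Rw_l=iv_lw_l\quad(1\le l\le d).$$
Its components $\mathcal R_j$ are rational and homogeneous of degree one in $u$. For $\theta\in(0,1]$, define
$$q=\frac{2w_0}{1+|w_0|^2+2\rho},\qquad g=\frac12-P(1/\theta,v)^2+\sum_{l=1}^d\Big(2\operatorname{Re}\frac{\bar w_l}{1-q}-|w_l|^2-1\Big).$$
Note that $1-|q|\ge\rho^3/2$.

Let $\Delta=c_1(\theta\rho)^{\deg P}$. Here $c_1\in(0,1]$ is a constant so small that changing each $v_l$ by at most $\Delta$ changes $P(1/\theta,v)$ by at most $1/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-\frac12,\frac12)$. Set
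$$\psi=2\operatorname{Re}\sum_{l=1}^d\sum_{j\ge0}\frac{1-\chi((j-v_l)/\Delta)}{i(j-v_l)}\,\bar w_lq^j,\qquad q_l=\sum_{j\ge0}\chi\Big(\frac{j-v_l}\Delta\Big)q^j .$$
The sum defining $q_l$ has at most one nonzero term, so $|q_l|\le1$. Since $\mathcal R(\bar w_lq^j)=i(j-v_l)\bar w_lq^j$, we have
$$g-\mathcal R\psi=\frac12-P(1/\theta,v)^2-\sum_{l=1}^d\big(|w_l-q_l|^2+1-|q_l|^2\big).\tag{3.1}$$

The function $(1-\chi(y))/y$ is smooth, and it and its derivatives are bounded. Termwise differentiation therefore bounds $\psi$ and its first two derivatives on $\{s=1\}$ by a constant times a fixed power of $1/(\theta\rho)$. Hence, for a sufficiently large integer $K\ge2\deg P$, the function
$$\Psi=(\theta\rho)^K\psi$$
extends by zero to a $C^2$ function on $\mathbb R^m_+\setminus\{0\}$. It is homogeneous of degree zero, and its $C^2$ bounds on $\{s=1\}$ do not depend on $\theta$.

Choose a nonconstant homogeneous $\Pi\in\mathbb Q[u]$, positive on the open orthant and independent of $\theta$, that clears the denominators of $\rho^Kg$ and of all $\mathcal R_j/u_j$. This is possible because those denominators have no zeros in the open orthant. Put $k=\deg\Pi+2$ and
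$$f_{\theta,j}(u)=\tfrac12\Big(\Pi\,\frac{\mathcal R_j}{u_j}+\Pi\,s\,(\theta\rho)^Kg-s^k\Big).$$
Then $f_\theta$ is a polynomial map of degree $k$ in $u$, with coefficients in $\mathbb Q[\theta]$, and $f_\theta(0)=0$. Finally, as a function of $z$ near $0$, let
$$U=\frac s{1+s\Psi},\qquad U(0)=0 .$$

**Lemma 3.1.** *Let $\theta=1/N$ for a positive integer $N$, and let $\Phi$ be as in (2.2) with $\operatorname{Re}\varphi=c_0f_\theta$ and $c_0>0$.*

*(a) On a ball independent of $N$, $U$ is $C^2$ and $\nabla^2U=2I+O(\|z\|^2)$, uniformly in $N$.*

*(b) If $N\notin\mathcal H$, then $\langle\nabla U,\Phi\rangle\le-\frac{c_0}2\|z\|^{2k+2}$ on a ball independent of $N$.*

*(c) If $N\in\mathcal H$ and $C>0$, there are $R_1>0$ and nonzero points $z^0$ arbitrarily close to $0$ with the following property. No $C^1$ curve starting at $z^0$ satisfies, for all $t\ge0$,*
$$\|z\|\le R_1\qquad\text{and}\qquad\|\dot z-\Phi(z)\|\le C\|z\|^{2k+2}.$$

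*Proof.* Part (a) follows from $s=\|z\|^2$ and the bounds on $\Psi$. Along $\Phi$ we have $\dot u_j=2c_0u_jf_{\theta,j}$. Differentiating $1/U=1/s+\Psi$ and using the homogeneity of $\Psi$ gives, on the open orthant,
$$\langle\nabla U,\Phi\rangle=c_0U^2\big(\Pi\,(\theta\rho)^K(g-\mathcal R\psi)-s^{k-1}\big).\tag{3.2}$$

(b) If some $q_l=0$, then (3.1) is at most $-1/2$. Otherwise each $v_l$ is within $\Delta$ of a nonnegative integer. Then $|P(N,v)|\ge3/4$, and (3.1) is again negative. The claim follows from (3.2) and continuity.

(c) Let $P(N,v^*)=0$ with $v^*\in\mathbb N_0^d$. For small $\rho^*>0$, consider the circle in $\{s=1\}$ given by
$$\rho=\rho^*,\quad\frac{u^+_j+u^-_j}s=\frac{1-\rho^*}{3d+2},\quad v=v^*,\quad|w_0|^2=1,\quad\bar w_lw_0^{v_l^*}=1 .$$
It lies in the open orthant. On it, (3.1) equals $\frac12-2\sum_l\big(1-(1+\rho^*)^{-v_l^*}\big)>0$.

Let $Y$ collect the differences of the two sides in the first four groups of equations, and $Z$ those in the last group. Both are homogeneous of degree zero, and
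$$\mathcal RY=0,\qquad\mathcal RZ_l=i(v_l^*-v_l)(Z_l+1).$$
Suppose that a curve as in (c) starts at a point with $Y=Z=0$. While $\|Y\|$ and $\|Z\|$ are below a fixed small bound, $u/s$ stays near the circle. The error term contributes $O(s^{k+3/2})$ to $\dot u$. Thus, for small $R_1$,
$$\dot U\ge cU^k,\qquad\|\dot Y\|\le CU^{k+1/2},\qquad\|\dot Z\|\le CU^{k-2}\|Y\|+CU^{k+1/2}.$$
Integration with respect to $U$ gives $\|Y\|\le CU^{3/2}$ and then $\|Z\|\le CU^{1/2}$. So for small $R_1$ the fixed bound is never reached. Then $\dot U\ge cU^k$ for all $t\ge0$, which contradicts $\|z\|\le R_1$. ∎

### 3.2 Unique solvability and global stability

The numbers $m$, $k$ and $M$ are now fixed. Let
$$\mathcal M=\{a\in\mathbb N_0^m:1\le|a|\le k+1\},\qquad n=2+2\,\#\mathcal M+4M(2M+1).$$
Put $p=(1,1,0,\dots,0)/\sqrt2$ and $e=(1,-1,0,\dots,0)/\sqrt2$, so that $Jp=e$. We write vectors of $\mathbb R^n$ as
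$$h=\alpha p+\sigma e+\zeta+\xi,\qquad\zeta\in\mathbb C^{\mathcal M},\quad\xi\in\mathbb R^{4M(2M+1)} .$$
Such a vector lies in $\mathcal K$ exactly when $\alpha,\sigma\ge0$ and $2\alpha\sigma\ge\|\zeta\|^2+\|\xi\|^2$. We call $\xi$ the *spare coordinates*. They will be used to obtain rational data.

Choose positive $\omega_1,\dots,\omega_m$ that are linearly independent over $\mathbb Q$. Let $(\Omega\zeta)_a=i\langle a,\omega\rangle\zeta_a$ and $\ell=(1,\dots,1)\in\mathbb C^{\mathcal M}$. Define
$$B_0h=\alpha p+(\sigma-\langle\ell,\zeta\rangle)e+(\sigma\ell-\Omega\zeta)+\xi .$$
Then
$$\langle h,B_0h\rangle=\alpha^2+\sigma^2+\|\xi\|^2 .\tag{3.3}$$
All eigenvalues of $B_0$ have positive real part. Indeed, by (3.3), an eigenvector for an imaginary eigenvalue would be an eigenvector of $\Omega$ orthogonal to $\ell$. There is none, because the real matrix $\Omega$ has simple eigenvalues and every $\ell_a\ne0$.

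From now on we write $A=I+2\epsilon B$ and $b=2\epsilon\hat b$. After rescaling time, (1.2) becomes
$$\dot x=G(x):=A^\top(\hat b-Bx+x_-/\epsilon).\tag{3.4}$$

**Lemma 3.2.** *There are $\eta\in(0,\frac12)$ and $R>1$ such that the following hold whenever $0<\epsilon<\eta$ and $\|B-B_0\|<\eta$.*

*(a) SOCAVEs (1.1) has exactly one solution $x^*$ for every $b$.*

*(b) Suppose that $0<\delta<1/R$ and*
$$\|\hat b-Bp+\delta e\|<\eta\delta,\qquad\|x^*-p\|<\eta\delta .\tag{3.5}$$
*Let $V$ be a $C^2$ function on $\mathcal B=\{x:\|x-p\|\le R\delta\}$ with $V(x^*)=0$, $\nabla V(x^*)=0$ and $\|\nabla^2V-I\|<\eta$. If $\langle\nabla V,G\rangle<0$ on $\mathcal B\setminus(\operatorname{int}\mathcal K\cup\{x^*\})$, then $x^*$ is GAS.*

*Proof.* (a) Suppose that $x\mapsto Ax-|x|$ fails to be injective along a sequence with $\epsilon\to0$ and $B\to B_0$. Take $x,x'$ with the same image, scaled so that $h=x-x'$ is a unit vector. Then
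$$x_--x_-'=\epsilon Bh,\qquad x_+-x_+'=h+\epsilon Bh .$$
These two vectors have nonpositive inner product. By (3.3), a subsequence of $h$ converges to a unit vector $\zeta\in\mathbb C^{\mathcal M}$.

We have $JB_0\zeta=\Omega\zeta-\langle\ell,\zeta\rangle p$. So the Gram matrix of $h+\epsilon Bh$ and $JBh$ for the form $\langle\cdot,J\cdot\rangle$ tends to $\operatorname{diag}(-1,-\|\Omega\zeta\|^2)$. Eventually these vectors span a plane on which the form is negative definite. But by Section 2 they lie in the span of two nonzero vectors of $\mathcal K$. That span must be the same plane, which is a contradiction.

The map is therefore injective for small $\eta$. By invariance of domain, its range is an open cone containing $0$, and hence is $\mathbb R^n$.

(b) We first show that every trajectory eventually stays in $\mathcal B$. Put $h=x-p$ and $\nu=x_-/\epsilon\in\mathcal K$. Then
$$\langle\nu,h\rangle=-\epsilon\|\nu\|^2-\langle\nu,p\rangle\le0 .$$
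For large $C_0$, the vector $\hat q=C_0p+e+\Omega^{-1}\ell$ lies in $\operatorname{int}\mathcal K$. It satisfies $\langle\hat q,\nu\rangle\ge c\|\nu\|$ and $\langle\hat q,B_0h\rangle=C_0\alpha+\sigma$. Let $H\succ0$ solve $HB_0+B_0^\top H=2I$, and set
$$W(h)=C_2\|h\|+\sqrt{\langle h,Hh\rangle}-C_1\langle\hat q,h\rangle .$$
For $h\ne0$,
$$\langle\nabla W,\nu-B_0h\rangle\le-C_2\frac{\alpha^2+\sigma^2}{\|h\|}-c\|h\|+(C-cC_1)\|\nu\|+CC_1\sqrt{\alpha^2+\sigma^2}.$$
Choose $C_1$ large, and then $C_2$ large. The right side is then at most $-c(\|h\|+\|\nu\|)$, and $\|h\|\le W\le C\|h\|$. Moreover $\nabla W$ is bounded, and
$$G(x)=\nu-B_0h+O\big(\eta(\|h\|+\|\nu\|)+\delta\big).$$
For small $\eta$ we obtain $\dot W\le-cW+C\delta$ whenever $h\ne0$. This proves the claim, with $R$ depending only on $B_0$.

Next consider $\mathcal B\cap\mathcal K$. There $G(x)=A^\top(\hat b-Bx)$ is affine, and
$$G=-\delta e-B_0h+O(\eta\delta),\qquad\nabla V=h+O(\eta\delta).$$
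The derivative of $\langle\nabla V,G\rangle$ in the direction $e$ is
$$\langle\nabla^2V\,e,G\rangle-\langle\nabla V,A^\top Be\rangle=-\delta-2\sigma+O(\eta\delta).$$
It is negative for small $\eta$, because $\sigma\ge0$ in $\mathcal K$.

Starting at a point of $\mathcal B\cap\operatorname{int}\mathcal K$, decrease $\sigma$ until $\partial\mathcal K$ is reached. This segment stays in $\mathcal B$, and $\langle\nabla V,G\rangle\le0$ at its end. Hence $\langle\nabla V,G\rangle<0$ at the starting point. Thus $V$ is a strict Lyapunov function on all of $\mathcal B$, and $x^*$ is GAS. ∎

### 3.3 Realization of the amplitude equation

By (2.1), near $p$ and outside $\operatorname{int}\mathcal K$ the field $G$ agrees with the analytic field
$$F(x)=\frac1{2\epsilon}A^\top\Big(b+\Big(\|x_2\|,\frac{x_1x_2}{\|x_2\|}\Big)-Ax\Big).$$

**Definition 3.1.** For fixed $\epsilon>0$, a *jet* is a tuple $(A,b,X,\tau,\varphi)$ with $X=(X_1,X_2)\in\mathcal P\times\mathcal P^{n-1}$, $\tau\in\mathcal P$, $X_1(0)>0$, $\tau(0)>0$ and $\operatorname{Re}\varphi(0)=0$, such that
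$$2\epsilon\,\mathcal DX=A^\top\big(b+(X_1/\tau,\ \tau X_2)-AX\big)\quad\text{in }\mathcal P^n.\tag{3.6}$$
Its *defect* is $E=X_1^2/\tau^2-\|X_2\|^2\in\mathcal P$. The jet is *exact* if $E=0$, and *rational* if all its real coefficients are rational.

In an exact jet, $\tau$ is the Taylor polynomial of $X_1/\|X_2\|$. Therefore
$$F(X(z))=X'(z)\Phi(z)+O(\|z\|^{2k+2}).\tag{3.7}$$
Below we identify $\mathbb C^m$ with the coordinates $\zeta_{[1]},\dots,\zeta_{[m]}$ of $\mathbb R^n$, and $\mathbb R^{n-2m}$ with the remaining coordinates.

**Lemma 3.3.** *For every $\eta'>0$ there are positive rationals $\epsilon<\eta'$, $\kappa$, $c_0$ and a family of jets $\mathcal J(\theta,\delta,E)$ with the following properties. The family is analytic for $\theta\in[0,1]$ and $(\delta,E)$ near $0$ in $\mathbb R\times\mathcal P$.*

*(a) The defect is $E$, and*
$$\operatorname{Re}\varphi=c_0f_\theta,\qquad\tau(0)=1-2\epsilon\delta,\qquad X(0)\in p+\mathbb Re,\qquad\|B-B_0\|<\eta'.$$
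*On the spare coordinates, $X$ and $b$ vanish and $B$ is a decoupled identity block.*

*(b) The numbers $\langle a,\operatorname{Im}\varphi(0)\rangle$ are distinct for distinct weights $a$ of $\mathcal P_{\mathbb C}$, and every $z_j$ occurs in the linear part of $\tau$.*

*(c) For $(\delta,E)=0$ we have $X(0)=p$, and there are matrices $T\in\mathbb R^{n\times(n-2m)}$ and $L$ with*
$$F'(p)T=TL,\qquad L+L^\top\prec0,\qquad\big\|[\kappa^{-1}X'(0),\,T]-I\big\|<\eta'.$$

*Proof.* We treat the spare coordinates as in (a) and omit them from the equations.

*Step 1: the ansatz.* For each $a\in\mathcal M$ with $|a|\ge2$, choose an index $j(a)$ with $a_{j(a)}>0$. Fix a small $\beta>0$. For small real unknowns $r_{j,a}$, where $1\le j\le m$ and $0\le|a|\le k$, put
$$Q(\zeta)=2\operatorname{Re}\Big(\beta\sum_{|a|\ge2}\zeta_{a-[j(a)]}\zeta_{[j(a)]}+\sum_j\sum_{1\le|a|\le k}r_{j,a}\,\zeta_{a+[j]}\bar\zeta_a\Big).$$
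Let $S$ be the symmetric positive definite map with $\|S\zeta\|^2=\|\zeta\|^2-2Q(\zeta)$, extended by the identity on the other coordinates. It is analytic in $r$ and close to $I$.

Let $D$ multiply $\zeta_{[j]}$ by $-r_{j,0}$, fix each $\zeta_a$ with $|a|\ge2$, and vanish on the other coordinates. We look for a jet of the form
$$B=S(B_0+\kappa D)S^{-1},\qquad X=p+\kappa(\alpha p+\kappa\sigma e+S\zeta),$$
$$\tau=1-2\epsilon(\delta+\kappa\mu),\qquad\varphi=i\omega+\kappa(\tilde f+i\vartheta),$$
with $\epsilon=\kappa^2\tilde\epsilon$, $\delta=\kappa^2\tilde\delta$ and $E=2\kappa^2\tilde E$. Here $\tilde f$ and $\vartheta$ are real polynomial maps in $u$ of degree at most $k$.

The parameters are $(\tilde f,\kappa,\tilde\epsilon,\tilde\delta,\tilde E)$. The unknowns are $r$, $\vartheta$, the elements $\alpha,\sigma,\mu\in\mathcal P$, and the elements $\zeta_a\in\mathcal P_{\mathbb C}$. We require that $\alpha,\mu,\zeta$ have no constant terms and that the part of $\zeta_{[j]}$ of weight $[j]$ equals $z_j$.

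Equation (3.6) reads
$$\mathcal DX=A^\top\big(\hat b-BX+(\delta+\kappa\mu)(X_1/\tau,-X_2)\big),\tag{3.8}$$
which also makes sense for $\epsilon=0$. We define $\hat b$ by its constant term. Note that $A=I+O(\kappa^2)$ and $(X_1/\tau,-X_2)=JX+O(\kappa^3)$. The nonconstant terms of (3.8), divided by $\kappa$, therefore give
$$\begin{aligned}\mathcal D\alpha+\alpha&=O(\kappa),\\ \mu+\langle\ell,\zeta\rangle&=O(\kappa),\\ \mathcal D\zeta-\Omega\zeta+\kappa(D\zeta+\sigma\ell+\mu\zeta)&=O(\kappa^2).\end{aligned}\tag{3.9}$$
The equation for the defect, including its constant term, gives
$$\sigma=\tfrac12\|\zeta\|^2-Q(\zeta)+\tilde E+O(\kappa).\tag{3.10}$$
Each remainder is the indicated power of $\kappa$ times an analytic function of the unknowns and parameters.

In the equation for $\zeta_a$, the part of weight $a$ is divisible by $\kappa$, and we divide it by $\kappa$. The resulting analytic system has as many equations as unknowns. Indeed, the normalization removes the complex coefficient of $z_ju^a$ in $\zeta_{[j]}$, and this is replaced by $r_{j,a}$ and the coefficient of $u^a$ in $\vartheta_j$.

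*Step 2: the implicit function theorem.* Set all parameters to zero. The first equation of (3.9) gives $\alpha=0$. The undivided parts of the third say that $\zeta_a$ has pure weight $a$, because the $\omega_j$ are rationally independent. The second equation and (3.10) give $\mu$ and $\sigma$ explicitly.

Now $\mu$ has no part of weight zero, while $\|\zeta\|^2$ has weight zero. So the divided equations become
$$\mathcal D_1\zeta_a=-\zeta_a+\beta\zeta_{a-[j(a)]}z_{j(a)}\qquad(|a|\ge2),\tag{3.11}$$
$$i\vartheta_jz_j=r_{j,0}z_j+\sum_{1\le|a|\le k}r_{j,a}\,\zeta_{a+[j]}\bar\zeta_a,\tag{3.12}$$
where $\mathcal D_1$ is differentiation along $(i\vartheta_jz_j)_j$. They are solved by
$$r=0,\qquad\vartheta=0,\qquad\zeta_a=\beta^{|a|-1}z^a .$$

The Jacobian with respect to the unknowns is nonsingular at this solution. To see this, apply the same eliminations to a vector in its kernel, whose entries we mark by primes. Equation (3.12) gives
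$$i\vartheta_j'=r_{j,0}'+\sum_{1\le|a|\le k}r'_{j,a}\beta^{2|a|-1}u^a .$$
Comparing real and imaginary parts yields $r'=0$ and $\vartheta'=0$. Then (3.11) gives $\zeta_a'=0$ by induction on $|a|$, and hence $\mu'=\sigma'=0$.

The system therefore has an analytic solution for all small parameters. Take $\tilde f=\tilde cf_\theta$, fix small positive rationals $\tilde c$ and $\kappa$, and put $c_0=\kappa\tilde c$. By taking $\beta$ and then $\tilde c,\kappa$ small, we can make $S-I$ and $B-B_0$ as small as we wish. This gives (a).

*Step 3: the choice of $\epsilon$.* Let $(\delta,E)=0$. The constant term of the defect equation gives $X(0)=p$.

First let also $\epsilon=0$. Then $2(1+\kappa\alpha)\sigma=\|S\zeta\|^2$, so $\sigma$ has no linear part. The linear terms of (3.8) satisfy
$$\mathcal D\alpha=-\alpha,\qquad\mu=-\langle\ell,\zeta\rangle,\qquad\mathcal D\zeta=(\Omega-\kappa D)\zeta .$$
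Since $f_\theta(0)=0$, it follows that $r_{j,0}=0$, $\varphi(0)=i\omega$ and $X'(0)z=\kappa Sz$. The linear part of $\mu$ is $-\operatorname{Re}\sum_jz_j$. Thus (b) holds for small $\epsilon>0$, and it persists for small $(\delta,E)$.

For $\epsilon>0$ we have $F'(p)=-A^\top(B+ee^\top/\epsilon)$, so $\epsilon F'(p)=-ee^\top+O(\epsilon)$. As $\epsilon\to0$, one eigenvalue of $F'(p)$ tends to $-\infty$, with an eigenvector tending to $e$.

The complementary spectral projection is $\Theta_\epsilon=\Theta+O(\epsilon)$, where $\Theta=I-ee^\top$. Both $\Theta_\epsilon A^\top e$ and $e^\top\Theta_\epsilon$ are $O(\epsilon)$. Consequently
$$\Theta_\epsilon F'(p)\Theta_\epsilon\longrightarrow-S\,\Theta(B_0+\kappa D)\Theta\,S^{-1},$$
with $S$ and $D$ evaluated at $\epsilon=0$. The map $-\Theta(B_0+\kappa D)\Theta$ acts

- as $i\omega_j$ on $\zeta_{[j]}$,
- as $i\langle a,\omega\rangle-\kappa$ on $\zeta_a$ for $|a|\ge2$,
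- as $-1$ on $p$ and on the spare coordinates.

The last two groups have negative definite symmetric part and are spectrally separated from the first. Their invariant subspace persists, and together with the eigenvector near $e$ it provides $T$ and a block diagonal $L$. We obtain $L+L^\top\prec0$ for small $\epsilon$, and $[\kappa^{-1}X'(0),T]\to S$. All limits are uniform in $\theta\in[0,1]$, so a small rational $\epsilon$ gives (c). ∎

### 3.4 Rational data

Rounding an exact jet would destroy the equalities on which its stability depends. We use the spare coordinates to absorb the rounding error exactly.

**Lemma 3.4.** *Let $\eta'$ be small. For all sufficiently small $\delta>0$ and all rational $\theta\in[0,1]$, the jet $\mathcal J(\theta,\delta,0)$ is a limit of exact rational jets with $\operatorname{Re}\varphi=c_0f_\theta$.*

*Proof.* Consider a decoupled block of $2M+1$ spare coordinates, with matrix $\Gamma^{-1}$ and right-hand side $\Gamma^{-1}y$. On this block, (3.6) is equivalent to
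$$(I-\Gamma\tau+2\epsilon\,\Gamma\Gamma^\top\mathcal D)\,Y=y,\qquad Y\in\mathcal P^{2M+1}.$$
The operator is invertible at $\Gamma=0$. It is also invertible at $\Gamma_0=(1+2\epsilon)^{-1}I$, where it is triangular with respect to degree and its eigenvalues have real part $1-\tau(0)/(1+2\epsilon)>0$. The solution $Y(\Gamma,y)$ is a rational function of $\Gamma$. Inserting such a block decreases the defect by $\|Y\|^2$.

*Claim: for every neighborhood of $\Gamma_0$, the elements $\|Y(\Gamma,y)\|^2$ with $\Gamma$ in that neighborhood span $\mathcal P$.*

Let a linear functional $\Lambda$ annihilate these elements. By rationality, it also annihilates them for $\Gamma$ near $0$. There the Neumann series gives $Y=\mathbf Yy$, where
$$\mathbf Y=\sum_\pi\pi(\Gamma,\Gamma\Gamma^\top)\;\pi(\tau,-2\epsilon\mathcal D)1 .$$
The sum is over all words $\pi$ in two letters, and $\tau$ acts by multiplication. Since $\mathbf Y^\top\mathbf Y$ is symmetric, $\Lambda(\mathbf Y^\top\mathbf Y)=0$ entrywise. The same holds for each homogeneous part in $\Gamma$.

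Words of a fixed length $l\le2M$ in $\Gamma,\Gamma^\top$ are linearly independent functions of $\Gamma$. Indeed, given one such word, put a $1$ in position $(j,j+1)$ or $(j+1,j)$ of $\Gamma$, according as its $j$th letter is $\Gamma$ or $\Gamma^\top$, and put zeros elsewhere. The given word is then the only word of length $l$ with a nonzero $(1,l+1)$ entry.

Let $\pi$ have length less than $M$. The word $\Gamma\,\pi(\Gamma,\Gamma\Gamma^\top)\,\Gamma$ has length at most $2M$ and begins with $\Gamma\Gamma$. Every nonempty word from $\mathbf Y^\top$ begins with $\Gamma^\top$ or $\Gamma\Gamma^\top$. Moreover, a factorization into the blocks $\Gamma$ and $\Gamma\Gamma^\top$ is unique. So this word occurs exactly once in $\mathbf Y^\top\mathbf Y$, and
$$\Lambda\big(\tau\cdot\pi(\tau,-2\epsilon\mathcal D)\tau\big)=0 .$$

Let $\mathcal V$ be the complex span of these elements $\pi(\tau,-2\epsilon\mathcal D)\tau$. As $\dim\mathcal P=M$, it is invariant under $\mathcal D$ and under multiplication by $\tau$. By Lemma 3.3(b), the weight spaces are the generalized eigenspaces of $\mathcal D$. So $\mathcal V$ is the sum of its weight components, and it is invariant under multiplication by each weight component of $\tau$.

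The components of $\tau$ of weights $[j]$ and $-[j]$ begin with nonzero multiples of $z_j$ and $\bar z_j$. They therefore generate the unital algebra $\mathcal P_{\mathbb C}$. Thus $\mathcal V$ is an ideal containing the unit $\tau$, and $\mathcal V=\mathcal P_{\mathbb C}$. Hence $\Lambda=0$, which proves the claim.

Choose rational pairs $(\Gamma_j,y_j)$, $1\le j\le M$, with $\Gamma_j$ as close to $\Gamma_0$ as desired, such that the elements $\|Y_j\|^2$ form a basis of $\mathcal P$. This basis varies continuously with $(\tau,\varphi)$.

Pass to $\mathcal J(\theta,\delta,E)$ with $E=\lambda\sum_j\|Y_j\|^2$ and small $\lambda>0$. In the basis belonging to the new $(\tau,\varphi)$, the coordinates of the defect are $\lambda(1+o(1))$. In particular they are positive.

Now delete the spare coordinates. Replace $A$, $b$, $\tau$ and $\operatorname{Im}\varphi$ by very close rational data, keep $\operatorname{Re}\varphi$, and solve (3.6) for $X$. This is a linear system, triangular with respect to degree. Its diagonal blocks are proportional to imaginary shifts of a matrix close to $B_0$, so it is nonsingular. The new $X$ is rational and close to the old one. Its defect is therefore $\sum_j\lambda_j\|Y_j\|^2$ with small positive rationals $\lambda_j$.

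By Lagrange's theorem, $\lambda_j=\sum_{l=1}^4\lambda_{jl}^2$ with rational $\lambda_{jl}$. Fill the spare coordinates with the $4M$ blocks $(\Gamma_j,\lambda_{jl}y_j)$. The resulting jet is rational and exact, and it is arbitrarily close to $\mathcal J(\theta,\delta,0)$. ∎

### 3.5 The main theorem

**Theorem 3.2.** *There is a dimension $n$ with the following property. For every $\epsilon_0>0$ there is a computable sequence $(A_N,b_N)\in\mathbb Q^{n\times n}\times\mathbb Q^n$, $N\ge1$, such that:*

*(a) $\|A_N-I\|<\epsilon_0$, and $A_Nx-|x|=b$ has exactly one solution for every $b\in\mathbb R^n$;*

*(b) the solution $x_N^*$ for $b=b_N$ is rational and computable from $N$;*

*(c) if $N\notin\mathcal H$, then $x_N^*$ is a GAS equilibrium point of (1.2);*

*(d) if $N\in\mathcal H$, then $x_N^*$ is unstable.*

*Proof.* Take $n$ from Section 3.2 and $\eta,R$ from Lemma 3.2. Apply Lemma 3.3 with $\eta'$ sufficiently small in terms of $\eta$, $\epsilon_0$ and $B_0$. The sets
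$$\mathcal C_\delta=\{\mathcal J(\theta,\delta,0):0\le\theta\le1\}$$
are compact. Call an exact jet with $\operatorname{Re}\varphi=c_0f_{1/N}$ an *$N$-jet*.

*Step 1: local coordinates.* Consider an exact jet near $\mathcal C_0$, and put $x^*=X(0)$. The stable invariant subspace in Lemma 3.3(c) varies continuously, so that statement persists with $F'(x^*)$ in place of $F'(p)$. By compactness, the estimates in this step are uniform on a neighborhood of $\mathcal C_0$.

Introduce coordinates by $x=X(z)+\kappa Ty$. By (3.7), the system $\dot x=F(x)$ becomes
$$\begin{aligned}\dot z&=\Phi(z)+\Xi(z)y+O(\|z\|^{2k+2}+\|y\|^2),\\ \dot y&=Ly+O\big(\|z\|^{2k+2}+(\|z\|+\|y\|)\|y\|\big),\end{aligned}$$
where $\Xi(0)=0$ and $\langle y,Ly\rangle\le-c\|y\|^2$.

Let $H_j(z)$ be a matrix of homogeneous polynomials of degree $j\ge1$. The substitution $z\mapsto z+H_j(z)y$ preserves this form and the terms of $\Xi$ of degree less than $j$. To the term of degree $j$ it adds
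$$H_j'(z)[\Phi'(0)z]+H_j(z)L-\Phi'(0)H_j(z).$$
This operator on $H_j$ is invertible, since each of its eigenvalues is an eigenvalue of $L$ plus an imaginary number. We remove the degrees $1,\dots,k$ in turn and use $\|z\|^{k+1}\|y\|\le\|z\|^{2k+2}+\|y\|^2$. The result is
$$\begin{aligned}\dot z&=\Phi(z)+O(\|z\|^{2k+2}+\|y\|^2),\\ \dot y&=Ly+O\big(\|z\|^{2k+2}+(\|z\|+\|y\|)\|y\|\big).\end{aligned}\tag{3.13}$$
These substitutions do not change the linear part of the coordinate map.

*Step 2: a uniform Lyapunov function.* For an $N$-jet with $N\notin\mathcal H$, let
$$V=\frac{\kappa^2}2\big(U(z)+\|y\|^2\big).$$
Lemma 3.1(b) and (3.13) give
$$\langle\nabla V,F\rangle\le-\big(c-C(\|z\|+\|y\|)\big)\big(\|z\|^{2k+2}+\|y\|^2\big).$$
Lemmas 3.1(a) and 3.3(c) give $\|\nabla_x^2V-I\|\le\eta/2+C\|x-x^*\|$.

The constants do not depend on $N$. So there are $R_0>0$ and an open neighborhood $\mathcal U_0$ of $\mathcal C_0$ such that, for every $N\notin\mathcal H$ and every $N$-jet in $\mathcal U_0$, on the ball $\|x-p\|\le R_0$ we have
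$$\|\nabla^2V-I\|<\eta,\qquad\langle\nabla V,F\rangle<0\quad(x\ne x^*).\tag{3.14}$$

*Step 3: the choice of $\delta$.* Fix $\delta>0$ so small that Lemma 3.4 applies, $\mathcal C_\delta\subset\mathcal U_0$ and $R\delta<\min\{1,R_0\}$. On $\mathcal C_\delta$, the constant terms of the defect equation and of (3.8) give
$$x^*=p+\sigma_0e,\qquad\hat b-Bp+\delta e=\sigma_0(Be+\delta e),\qquad\sigma_0=-\frac{\epsilon\delta}{1-\epsilon\delta}.$$
Since $\epsilon<\eta'$ is small, (3.5) holds there. Choose an open set $\mathcal U$ with $\mathcal C_\delta\subset\mathcal U\subset\mathcal U_0$ on which (3.5) holds and
$$\|B-B_0\|<\eta,\qquad\|A-I\|<\epsilon_0,\qquad\tau(0)<1 .$$
By compactness, we may take $\mathcal U$ to be a finite union of rational open boxes in the space of coefficients.

For an exact jet in $\mathcal U$, the inequality $0<\tau(0)<1$ means that $0<x_1^*<\|x_2^*\|$. Hence $G=F$ near $x^*$, and $x^*$ solves (1.1). Lemma 3.2(a) gives unique solvability for every right-hand side.

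*Step 4: the two cases.* Take any $N$-jet in $\mathcal U$. If $N\notin\mathcal H$, then (3.14) and Lemma 3.2(b) show that $x^*$ is GAS.

Suppose that $N\in\mathcal H$. At small nonzero points with $\|y\|=\|z\|^{k+1}$, (3.13) and $\operatorname{Re}\varphi(0)=0$ give
$$\frac d{dt}\|y\|\le-c\|z\|^{k+1},\qquad\frac d{dt}\|z\|^{k+1}=O(\|z\|^{k+3}).$$
So a trajectory starting at $(z^0,0)$ satisfies $\|y\|\le\|z\|^{k+1}$ as long as it remains near $x^*$. During that time, $\|\dot z-\Phi(z)\|\le C\|z\|^{2k+2}$. Stability of $x^*$ would now contradict Lemma 3.1(c).

*Step 5: the algorithm.* The rationals $\epsilon,c_0$, the polynomial map $f$ and the finitely many boxes of $\mathcal U$ do not depend on $N$. They are fixed data of the algorithm.

Given $N$, enumerate the rational tuples $(A,b,X,\tau,\varphi)$ in $\mathcal U$ until an $N$-jet is found. Each test is a finite computation with rational numbers. The search ends by Lemma 3.4, because $\mathcal J(1/N,\delta,0)\in\mathcal U$. Output $A$, $b$ and $X(0)$. ∎

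**Theorem 3.3.** *Fix $c>0$, and consider rational $(A,b)$ with $\|A^{-1}\|\le c$ for which (1.1) is solvable. Whether (1.2) has a GAS equilibrium point is decidable on this class if and only if $c\le1$. The same holds with "GAS" replaced by "asymptotically stable" or by "stable".*

*Proof.* For $c\le1$, use Theorem 3.1. For $c>1$, apply Theorem 3.2 with $\epsilon_0=1-1/c$. Then $\|A_N^{-1}\|\le c$, and a decision procedure for any of the three properties would decide $\mathcal H$. ∎

**Remark 3.2.** Theorem 3.2 also holds for every Cartesian product of SOCs with a factor of dimension $n$. On the other factors take $A=(1+\epsilon_1)I$ and $b=0$, with a rational $\epsilon_1\in(0,\epsilon_0)$, and apply Theorem 3.1.

## 4 Consequences for stability criteria

Convergence conditions for absolute value equations are usually stated through norms, eigenvalues, minors or matrix inequalities. Such conditions define semialgebraic sets. Unique solvability for every $b$ is semialgebraic as well, by quantifier elimination [14]. The stability of (1.2) behaves differently.

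**Theorem 4.1.** *Let $n$ and $\epsilon_0$ be as in Theorem 3.2. Let $\mathcal G$ be the set of real pairs $(A,b)$ such that $\|A-I\|<\epsilon_0$, the equation is uniquely solvable for every right-hand side, and the solution of (1.1) is GAS for (1.2).*

*(a) The set $\mathcal G$ is not semialgebraic, even if arbitrary real coefficients are allowed.*

*(b) The rational points of $\mathcal G$ are not recursively enumerable. Thus every sound system of finitely checkable stability certificates misses some of them.*

*(c) For some rational pair in $\mathcal G$, system (1.2) has no polynomial strict Lyapunov function, even locally.*

*Proof.* (a) The data $(A,b)$ of $\mathcal J(\theta,\delta,0)$ form an analytic arc on $[0,1]$. If $\mathcal G$ were semialgebraic, its preimage would be a finite union of points and intervals. By Step 4 above, this preimage contains $1/N$ exactly when $N\notin\mathcal H$. This is impossible, because $\mathcal H$ and its complement are both infinite.

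(b) An enumeration of the rational points of $\mathcal G$ would enumerate the complement of $\mathcal H$. Since $\mathcal H$ is recursively enumerable, it would then be decidable.

(c) For each degree, the existence of a local polynomial strict Lyapunov function at $x_N^*$ is a first-order sentence. By Lemma 2.3, the set of $N$ for which some degree works is recursively enumerable. This set is contained in the complement of $\mathcal H$, so it cannot equal that complement. ∎

## 5 Brief conclusion

The bound $\|A^{-1}\|\le1$ used in [4] is exactly the limit up to which stability of (1.2) can be decided. Arbitrarily close to this bound, a single second-order cone is enough to encode Hilbert's tenth problem in the stability of a uniquely solvable SOCAVE.

The obstruction concerns the dynamical system, since the equations constructed here have known rational solutions. The dimension $n$ is very large, and the linearizations have imaginary eigenvalues. We leave open the smallest such dimension and the decidability of global exponential stability of (1.2).
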